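# A Short Proof of Feature Differential Privacy for Collaborative Inference over Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air collaborative inference, randomly sampled devices send noisy features to a server that observes their sum. Seif, Nie, Goldsmith and Poor stated a privacy guarantee for this scheme that combines the gains from sampling and from noise aggregation. We show that the guarantee is false as it stands, and we give a short proof of a corrected form. The corrected form concerns the same scheme, holds in every dimension, and has slightly better constants. It requires the Gaussian calibration to be valid, and it models a device whose feature is removed as sending noise with a suitable probability. The proof is one comparison of Gaussians followed by one mixture identity. The same argument recovers the original statement when the dimension is fixed and the aggregate noise is large. It also gives two-sided privacy when features and noise are sampled separately.

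## I. Introduction

Edge devices that observe a common object can classify it jointly at low communication cost. Each device extracts a feature vector, the wireless channel adds the vectors, and a server applies a classifier to the sum. Since features can reveal personal information, the scheme of Seif, Nie, Goldsmith and Poor [1] has each device add Gaussian noise and transmit only with some probability. Their main theorem [1, Theorem 1] bounds the resulting leakage.

The difficulty is that one coin decides both whether a feature is sent and whether its noise is sent. We handle this by comparing only Gaussians with the same variance.

### A. Related Works

The theorem first appeared in [2]. Its proof in [1] adapts an argument of Mohamed, Chang and Tandon [3], and we know of no other. That proof conditions on concentration of the total noise and bounds the participation probability under this conditioning. It then applies a conditional amplification lemma [1, Lemma 4], whose proof is referred to [3]. Finally it removes the conditioning and sets a threshold by Bernstein's inequality.

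Our mixture identity is a variant of the standard subsampling argument; see [4]. Comparison with a data-independent reference distribution is familiar from deletion privacy [5] and maximal leakage [6]. It is known that amplification weakens when participation or batch sizes are visible [7], [8]. The noise-only dummy messages of Feldman, McMillan and Talwar [8] are close to the separate sampling in Section IV-C. The failure of the classical Gaussian calibration for large $\epsilon$ was shown in [9], [10].

### B. Contributions

We prove the inequality of [1] with its constants, under the two corrections described in the abstract (Theorem 1). The proof needs no conditional participation probability, amplification lemma or Bernstein inequality.

We do not prove the uncorrected statement in general, because Proposition 1 refutes it. Theorem 2 proves it under an explicit restriction on the dimension. Theorem 3 obtains both directions of differential privacy (DP) through a change to the scheme that preserves its mean-squared error.

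### C. Paper Organization

Section II gives the model and the claim of [1]. Section III states the main result. Section IV treats the other forms of the guarantee, and Section V concludes. Proofs are in the appendices.

**Notation:** Vectors are boldface, logarithms are natural, and $\Phi$ is the standard normal distribution function. The set $\mathcal S\subseteq\mathbb R^r$ is an arbitrary measurable set.

## II. System Model & Problem Statement

### A. Communication Channel Model

There are $K$ devices. Device $i$ holds an encoded feature $\mathbf z_i\in\mathbb R^r$ with $\|\mathbf z_i\|_2\le C_i$, and a weight $w_i\ge0$. As in the privacy analysis of [1], all channels are aligned to a common gain $\gamma>0$. The server receives

$$
\mathbf y=\gamma\sum_{i=1}^K\tau_i(w_i\mathbf z_i+\mathbf n_i)+\mathbf m. \tag{1}
$$

Here $\tau_i\sim\operatorname{Bern}(p_i)$, $\mathbf n_i\sim\mathcal N(\mathbf 0,\sigma_i^2\mathbf I)$ and $\mathbf m\sim\mathcal N(\mathbf 0,\sigma_m^2\mathbf I)$ are all independent. Put

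$$
\mu=\sum_i\tau_i\sigma_i^2,\qquad \bar\mu=\sum_ip_i\sigma_i^2,\qquad V=\sum_ip_i(1-p_i)\sigma_i^4,\qquad M=\max_i\sigma_i^2.
$$

### B. Privacy Threat Model

The server follows the protocol, observes $\mathbf y$, and tries to learn about $\mathbf z_k$ for a fixed $k$. Feature DP [1, Definition 1] compares $\mathbf y$ with the output $\mathbf y_{-k}$ obtained when that feature is removed:

$$
\Pr(\mathbf y\in\mathcal S)\le e^{\epsilon_k}\Pr(\mathbf y_{-k}\in\mathcal S)+\tilde\delta_k. \tag{2}
$$

Only this direction is treated in [1]. The definition does not say what a device without a feature transmits, so we make the choice explicit.

**Definition 1** (Reference Output). For $q\in[0,1]$, let $\mathbf y_{-k}^{(q)}$ be the output when device $k$ sends $\mathbf n_k$ alone with probability $q$ and is otherwise silent. The other devices behave as in (1).

The law of $\mathbf y_{-k}^{(q)}$ does not depend on $\mathbf z_k$. The appendix of [1] takes $q=0$. Setting $\mathbf z_k=\mathbf 0$ in (1) gives $q=p_k$.

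### C. The Claimed Guarantee

Fix $\delta\in(0,1]$, $\delta'\in(0,1)$ and $0\le t<\bar\mu$. Write

$$
\Delta=w_kC_k,\qquad \ell=\log\frac{1.25}{\delta},\qquad L=\log\frac2{\delta'},\qquad \epsilon=\frac{\gamma\Delta\sqrt{2\ell}}{\sqrt{\bar\mu-t}}.
$$

Theorem 1 of [1] asserts that if $\Pr(|\mu-\bar\mu|\ge t)\le\delta'$, then (2) holds with

$$
e^{\epsilon_k}=1+\frac{p_k}{1-\delta'}(e^\epsilon-1),\qquad \tilde\delta_k=\delta'+\frac{p_k\delta}{1-\delta'}. \tag{3}
$$

It also prescribes the threshold

$$
t_0=\frac L2\Big(M+\sqrt{M/9+4V/L}\Big). \tag{4}
$$

We assume $\Delta>0$, since otherwise $\mathbf y$ does not depend on $\mathbf z_k$.

## III. Main Results & Discussions

We first record the privacy provided by a fixed amount of noise, and then state the guarantee for the sampled scheme.

**Definition 2** (Gaussian Privacy Profile). For $\varepsilon,s\ge0$ and $\mathbf n\sim\mathcal N(\mathbf 0,(s+\sigma_m^2/\gamma^2)\mathbf I)$, let

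$$
g_\varepsilon(s)=\sup_{\|\mathbf a\|_2\le\Delta}\ \sup_{\mathcal S}\ \big[\Pr(\mathbf a+\mathbf n\in\mathcal S)-e^\varepsilon\Pr(\mathbf n\in\mathcal S)\big].
$$

This function takes values in $[0,1]$. It is nonincreasing in $s$, because adding independent noise is post-processing. The next lemma is the classical Gaussian mechanism bound [11, Theorem A.1], with a small refinement. Appendix B proves it for completeness.

**Lemma 1.** *Let $0<\varepsilon\le1$ and $\lambda=\varepsilon^2/(2\Delta^2)$. Then $g_\varepsilon(s)\le1.25e^{-\lambda s}$ for all $s\ge0$. The factor $1.25$ may be dropped when $\lambda s\ge2/9$.*

**Theorem 1** (Privacy Guarantee). *Let*

$$
A_k=1-p_k+p_ke^\epsilon,\qquad q_k=\frac{p_ke^\epsilon}{A_k},\qquad \kappa=\frac12\Big(M+\frac V{\bar\mu}\Big).
$$

*Assume either of the following:*

- *(a) $\Pr(\mu<\bar\mu-t)\le\delta'$ and $g_\epsilon(\bar\mu-t)\le\delta$.*
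- *(b) $\gamma\ge1$, $\epsilon\le1$, and $t=t_0$ or, more generally, $t\ge\kappa L$.*

*Then, for every dimension and all features,*

$$
\Pr(\mathbf y\in\mathcal S)\le A_k\Pr\big(\mathbf y_{-k}^{(q_k)}\in\mathcal S\big)+p_k(\delta+\delta'). \tag{5}
$$

*Since $A_k\le e^{\epsilon_k}$ and $p_k(\delta+\delta')\le\tilde\delta_k$, inequality (2) holds for this reference with the constants (3).*

**Remark 1.** The first condition in (a) is weaker than the two-sided tail condition of [1]. The second says that the Gaussian mechanism with device noise $\bar\mu-t$ is in fact $(\epsilon,\delta)$-DP. This is the calibration premise of [1, Lemma 4], which is treated there as automatic. By Lemma 1 it holds when $\gamma\ge1$ and $\epsilon\le1$.

**Remark 2.** Part (b) is needed because $t_0$ can violate the tail condition. Take $p_i=1/2$, $\sigma_i=1$ and $\delta'=10^{-5}$, and let $K\to\infty$. By the central limit theorem, $\Pr(|\mu-\bar\mu|\ge t_0)\to2\Phi(-\sqrt L)>40\delta'$. Part (b) justifies $t_0$ nonetheless. Since $\kappa\le M$, it also allows $t=ML$, which does not grow with $K$.

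**Remark 3.** The reference is only a tool of analysis, and the devices still run (1). For example, fix the other features and let $\mathbf z_k$ be uniform on $N$ candidates. Averaging (5) over the server's disjoint decision regions shows that it identifies $\mathbf z_k$ with probability at most $A_k/N+p_k(\delta+\delta')$.

## IV. Scope of the Guarantee under Self Sampling

### A. Necessity of the Corrections

In high dimension, $\|\mathbf y\|_2^2/r$ reveals the noise variance, and hence can reveal $\tau_k$. This accounts for the first two items below.

**Proposition 1.** *Use the constants (3). Each of the following occurs in an instance with $t=t_0$ and $\Pr(|\mu-\bar\mu|\ge t)=0$.*

1. *With $\gamma=\epsilon=1$, inequality (2) fails for $\mathbf y_{-k}^{(q)}$ for every $q\le p_k$.*
2. *With $\gamma=\epsilon=1$, no single reference law satisfies both (2) and its reverse for all $\mathbf z_k$.*
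3. *Inequality (2) fails for every $q\in[0,1]$, both in an instance with $\gamma=1$, $\epsilon>1$ and in one with $\gamma<1$, $\epsilon<1$.*

Item 1 with $q=0$ refutes Theorem 1 and Lemma 4 of [1] as they are read in that paper's appendix. Item 2 shows that our Theorem 1 cannot be made two-sided. Item 3 shows that a calibration hypothesis is needed.

### B. The Silent Reference

The original statement does hold when the noise of device $k$ is hard to detect.

**Theorem 2** (Silent Device). *Let $\gamma\ge1$, $\epsilon\le1$, $\delta\le0.9$, $\bar\mu-t>\sigma_k^2$ and $\Pr(\mu<\bar\mu-t)\le\delta'$. Put*

$$
\rho=\frac{\sigma_k^2}{\bar\mu-t-\sigma_k^2},\qquad h=1+\log\frac{10}\delta,\qquad \eta=\rho\big(\sqrt{rh}+h\big)+\frac{r\rho^2}4.
$$

*If $\eta\le\epsilon/(20\ell)$, then (5) holds with $\mathbf y_{-k}^{(0)}$ in place of $\mathbf y_{-k}^{(q_k)}$.*

**Remark 4.** For fixed $r,\sigma_k,\gamma,\Delta$ and $\delta$, we have $\eta=O((\bar\mu-t)^{-1})$, while $\epsilon$ has order $(\bar\mu-t)^{-1/2}$. The conditions on $\eta$ and $\epsilon$ therefore hold once $\bar\mu-t$ is large enough.

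### C. Separate Sampling of Features and Noise

Give each device a second independent coin $\xi_i\sim\operatorname{Bern}(p_i)$, and replace (1) by

$$
\mathbf y'=\gamma\sum_{i=1}^K(\xi_iw_i\mathbf z_i+\tau_i\mathbf n_i)+\mathbf m.
$$

**Theorem 3** (Two-Sided Guarantee). *Assume (a) or (b). Let $P$ be the law of $\mathbf y'$, and let $P_0$ be its law when $\mathbf z_k$ is replaced by $\mathbf 0$. Then*

$$
P(\mathcal S)\le A_kP_0(\mathcal S)+p_k(\delta+\delta'),\qquad P_0(\mathcal S)\le A_kP(\mathcal S)+p_k(\delta+\delta').
$$

*Moreover, $\mathbf y'$ and $\mathbf y$ have the same mean and covariance, so every linear decoder has the same mean-squared error under the two schemes.*

## V. Conclusions & Future Work

With a suitable reference, the privacy bound of [1] reduces to averaging the Gaussian privacy profile over the random noise level. For the original scheme, the bound is in general one-sided. Sampling the noise separately makes it two-sided. We have not determined the sharp range of dimensions for the silent reference, or the full range of $\epsilon$ in which $t_0$ may be used without the tail condition.

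## Appendix A: Proof of Theorem 1

Let $P_0$, $Q_1$ and $P_1$ be the laws of the output when device $k$ sends nothing, noise alone, and feature plus noise, respectively.

Fix the coins of the other devices. After division by $\gamma$, the laws $P_1$ and $Q_1$ become Gaussians whose means differ by $w_k\mathbf z_k$. Their common covariance is $(\mu^++\sigma_m^2/\gamma^2)\mathbf I$, where

$$
\mu^+=\sigma_k^2+\sum_{i\ne k}\tau_i\sigma_i^2\ \ge\ \mu.
$$

Apply Definition 2 and average over the coins. With $\beta=\mathbb E\,g_\epsilon(\mu)\ge\mathbb E\,g_\epsilon(\mu^+)$, this gives $P_1(\mathcal S)\le e^\epsilon Q_1(\mathcal S)+\beta$. Hence

$$
\begin{aligned}
\Pr(\mathbf y\in\mathcal S)&=(1-p_k)P_0(\mathcal S)+p_kP_1(\mathcal S)\\
&\le(1-p_k)P_0(\mathcal S)+p_ke^\epsilon Q_1(\mathcal S)+p_k\beta\\
&=A_k\Pr\big(\mathbf y_{-k}^{(q_k)}\in\mathcal S\big)+p_k\beta.
\end{aligned}
$$

Under (a), $\beta\le g_\epsilon(\bar\mu-t)+\Pr(\mu<\bar\mu-t)\le\delta+\delta'$, which proves (5).

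**The explicit threshold.** Assume (b). By (4), $t_0\ge ML/2+\sqrt{VL}$. If $t=t_0$, then $\sqrt{VL}\le t<\bar\mu$, so $VL/\bar\mu\le\sqrt{VL}$ and $t\ge\kappa L$. It therefore suffices to treat $t\ge\kappa L$.

Let $\lambda=\epsilon^2/(2\Delta^2)\ge\ell/(\bar\mu-t)$. We use $-\log(1-u)\ge u/(1-u/2)$ for $0\le u<1$ and $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. By independence,

$$
-\log\mathbb E e^{-\lambda\mu}
=\sum_i-\log\big(1-p_i(1-e^{-\lambda\sigma_i^2})\big)
\ge\sum_i\frac{p_i\sigma_i^2}{1/\lambda+\sigma_i^2(1-p_i/2)}
\ge\frac{\bar\mu}{1/\lambda+\kappa}.
$$

The last step is Jensen's inequality with weights $p_i\sigma_i^2/\bar\mu$. Under these weights, $\sigma_i^2(1-p_i/2)=\frac12\sigma_i^2+\frac12(1-p_i)\sigma_i^2$ has mean at most $\kappa$. Finally,

$$
\frac1\lambda+\kappa\le\frac{\bar\mu-t}\ell+\frac tL\le\frac{\bar\mu}{\min(\ell,L)}.
$$

Lemma 1 now gives $\beta\le1.25e^{-\min(\ell,L)}\le\max(\delta,\delta')$. ∎

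## Appendix B: Proof of Lemma 1

If $\lambda s<2/9$, then $1.25e^{-\lambda s}>1$ and there is nothing to prove. Otherwise fix $\mathbf a$ with $0<\|\mathbf a\|_2\le\Delta$, the case $\mathbf a=\mathbf 0$ being trivial. Put $\theta=\|\mathbf a\|_2/\sqrt{s+\sigma_m^2/\gamma^2}$ and $x=\varepsilon/\theta$. Then $x^2/2\ge\lambda s$, so $x\ge2/3$.

The difference in Definition 2 is at most the probability, under the shifted law, that the log-likelihood ratio exceeds $\varepsilon$. That ratio has law $\mathcal N(\theta^2/2,\theta^2)$. Since $(x+u-\theta/2)^2\ge x^2+2xu-\varepsilon$, the probability is

$$
\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(x+u-\theta/2)^2/2}\,du\le\frac{e^{\varepsilon/2}}{x\sqrt{2\pi}}\,e^{-x^2/2}\le e^{-\lambda s}.
$$

The last step uses $\frac32\sqrt{e/(2\pi)}<1$. ∎

## Appendix C: Proof of Proposition 1

Take $K=100$, $\sigma_i=1$, $\sigma_m=0$ and $\delta=\delta'=10^{-5}$. For $i\ne k$, let $p_i=1$ and $\mathbf z_i=\mathbf 0$. Let $w_k\mathbf z_k=(\Delta,0,\dots,0)$ and $p_k\in\{0.01,1\}$. Then

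$$
|\mu-\bar\mu|<1,\qquad 8<t_0<9,\qquad \bar\mu-t_0>90,\qquad \sqrt{2\ell}<4.85.
$$

All violations below are strict, so they persist for small $\sigma_m>0$.

*Item 1.* Let $\gamma=1$ and $p_k=0.01$, and choose $\Delta$ so that $\epsilon=1$. Then $\Delta>1.9$, $e^{\epsilon_k}<1.02$ and $\tilde\delta_k<2\cdot10^{-5}$. Let

$$
\mathcal S=\{\mathbf x:\|\mathbf x\|_2^2>99.5\,r,\ x_1>0\}.
$$

As $r\to\infty$, $\|\mathbf y\|_2^2/r\to99+\tau_k$ in probability. Therefore

$$
\Pr(\mathbf y\in\mathcal S)\to0.01\,\Phi(\Delta/10)>0.0057.
$$

Likewise $\Pr(\mathbf y_{-k}^{(q)}\in\mathcal S)\to q/2$, uniformly in $q$. For large $r$ and all $q\le0.01$, the right side of (2) is below $0.0052$, so (2) fails.

*Item 2.* In the same instance, apply (2) to $\mathbf z_k$ and the reverse inequality to the feature $\mathbf 0$. Together they give

$$
\Pr(\mathbf y\in\mathcal S)\le e^{2\epsilon_k}\Pr\big(\mathbf y_{-k}^{(p_k)}\in\mathcal S\big)+(1+e^{\epsilon_k})\tilde\delta_k.
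$$

For large $r$ the right side is below $0.0053$, a contradiction.

*Item 3.* Let $p_k=1$, $\Delta=10\theta$ and $\mathcal S=\{\mathbf x:x_1>\gamma\Delta\}$. Then $\epsilon<5.2\gamma\theta$, $e^{\epsilon_k}\le2e^\epsilon$ and $\Pr(\mathbf y\in\mathcal S)=1/2$. For every $q$, the reference gives $\mathcal S$ probability at most $\Phi(-\theta)\le\frac12e^{-\theta^2/2}$. So (2) would imply

$$
\tfrac12\le e^{5.2\gamma\theta-\theta^2/2}+3\cdot10^{-5}.
$$

This is false for $(\gamma,\theta)=(1,12)$. It is also false for $(\gamma,\theta)=(0.05,3)$, where $\epsilon<1$. ∎

## Appendix D: Proof of Theorem 2

Keep the notation of Appendix A. Condition on coins of the other devices for which $\mu^+\ge\bar\mu-t$. The excluded coin values have probability at most $\delta'$.

The conditional laws $Q_1$ and $P_0$ are Gaussians with the same mean and variance ratio $1+\rho'$, where $0\le\rho'\le\rho$. Under $Q_1$, their log-likelihood ratio is

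$$
\frac{\rho'}2X-\frac r2\log(1+\rho')\le\frac{\rho'}2(X-r)+\frac{r\rho^2}4,\qquad X\sim\chi_r^2.
$$

The chi-square tail bound $\Pr(X-r\ge2\sqrt{rh}+2h)\le e^{-h}$ of [12, Lemma 1] gives

$$
Q_1(\mathcal S)\le e^\eta P_0(\mathcal S)+e^{-h}.
$$

Now apply Lemma 1 with $\varepsilon=\epsilon-\eta\in(0,1]$ and $s=\mu^+$. Here $\lambda s\ge\ell(1-\eta/\epsilon)^2\ge\ell-0.1\ge2/9$, so

$$
P_1(\mathcal S)\le e^{\epsilon-\eta}Q_1(\mathcal S)+e^{0.1-\ell}\le e^\epsilon P_0(\mathcal S)+0.1\delta+0.9\delta.
$$

Averaging over the coins gives $P_1(\mathcal S)\le e^\epsilon P_0(\mathcal S)+\delta+\delta'$ for the unconditional laws. Substituting this into $(1-p_k)P_0+p_kP_1$ proves the claim. ∎

## Appendix E: Proof of Theorem 3

Now $P=(1-p_k)P_0+p_kP_1$, where $P_j$ is the law of $\mathbf y'$ given $\xi_k=j$. Fix all other coins, including $\tau_k$. After division by $\gamma$, these two laws are Gaussians with covariance $(\mu+\sigma_m^2/\gamma^2)\mathbf I$ and means differing by $w_k\mathbf z_k$. With $\beta\le\delta+\delta'$ as in Appendix A, averaging gives

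$$
P_1(\mathcal S)\le e^\epsilon P_0(\mathcal S)+\beta,\qquad P_0(\mathcal S)\le e^\epsilon P_1(\mathcal S)+\beta.
$$

The first inequality yields $P(\mathcal S)\le A_kP_0(\mathcal S)+p_k\beta$. The second yields

$$
A_kP(\mathcal S)\ge A_k(1-p_k+p_ke^{-\epsilon})P_0(\mathcal S)-A_ke^{-\epsilon}p_k\beta\ge P_0(\mathcal S)-p_k\beta.
$$

Here we used $A_k\le e^\epsilon$, and $A_k(1-p_k+p_ke^{-\epsilon})\ge1$ by the Cauchy–Schwarz inequality.

In both schemes the contributions of different devices are independent. The $i$th has mean $p_iw_i\mathbf z_i$ and covariance $p_i(1-p_i)w_i^2\mathbf z_i\mathbf z_i^T+p_i\sigma_i^2\mathbf I$. Hence $\mathbf y$ and $\mathbf y'$ have the same mean and covariance. ∎
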